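# INTERPOLATION FROM CELL INTEGRALS AND THE JACKSON–STECHKIN INEQUALITY: THE EXACT ORDER OF THE CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\omega_m(f,h)$ be the $m$th modulus of smoothness of a bounded function $f$ on the line, and let $\gamma_m=1/\binom{m}{\lfloor m/2\rfloor}$. Suppose that $f$ has integral zero over each cell of a partition of the line into intervals of length at most $h$. We show that
$$\sup|f|\le C\gamma_m\,\omega_m(f,h),$$
where $C$ is an absolute constant. No partition admits a constant below $\gamma_m/2$. For equal cells this answers a question of Kryakin.

For equal cells and even $m$, the centered form of Wahba's polynomial algorithm attains this order. The resulting density estimate is minimax at a point, within an absolute factor, over classes defined by a regular majorant of $\omega_m$.

The same method gives the order of the Jackson–Stechkin constant in the uniform norm, for every $m$ and every step $\alpha\pi/N$, with the supremum taken over the degree $N$. At the critical step $\pi/N$ the constant is less than $1.1\gamma_m$ for all large $m$. Foucart, Kryakin and Shadrin conjectured the value $\gamma_m$. We do not settle that conjecture, but we show that for large even $m$ no linear method attains this value.

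## 1. INTRODUCTION AND SUMMARY

Let $f$ be a bounded real Borel function on the line, with $\|f\|=\sup|f|$. Put
$$\Delta_t^mf(x)=\sum_{j=0}^m(-1)^{m-j}\binom mj f(x+jt),\qquad \omega_m(f,h)=\sup_{0<t\le h}\|\Delta_t^mf\|,$$
$$\gamma_m=\binom{m}{\lfloor m/2\rfloor}^{-1}\asymp 2^{-m}\sqrt m .$$
The letters $C,c$ denote positive absolute constants. In particular, they never depend on $m$.

Wahba [10] estimates a density by differentiating a polynomial that interpolates the sample c.d.f. at $m+1$ knots. The bias of this estimate is the error made in recovering $f$ from its integrals between the knots. Her Theorem 3 bounds that error in terms of $f^{(m)}$, with a constant that does not depend on the position of the knots. We ask how accurately cell integrals determine $f$ when no derivative is assumed, and how the answer depends on $m$.

**Theorem 1.** *Let $m\ge1$. Let $(x_j)_{j\in\mathbb Z}$ increase from $-\infty$ to $\infty$, with $0<x_{j+1}-x_j\le h$. If $\int_{x_j}^{x_{j+1}}f=0$ for all $j$, then*
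$$\|f\|\le C\gamma_m\,\omega_m(f,h).\tag{1.1}$$
*For no such knots can $C\gamma_m$ be replaced by a number less than $\frac m{m+1}\gamma_m$, even for continuous $f$.*

Apply the theorem to the difference of two functions with the same cell integrals. It shows that the least worst-case error of recovery over $\{\omega_m(f,h)\le1\}$ has order $\gamma_m$, whatever the knots.

For equal cells the polynomial algorithm attains this order. Let $m$ be even, let $F$ be an indefinite integral of $f$, and let $rh$ be a multiple of $h$ nearest to $x$. Interpolate $F$ at the points $(r+j)h$, $|j|\le m/2$, by a polynomial of degree at most $m$, and let $\tilde f(x)$ be its derivative at $x$. When $f$ is a density, let $\hat f_n(x)$ be the same expression formed from the c.d.f. of a sample of size $n$.

**Theorem 2.** *Let $m$ be even.*

*(a) We have $\|f-\tilde f\|\le C\gamma_m\omega_m(f,h)$. If $f$ is a density, then*
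$$\mathbb E\,(\hat f_n(x)-f(x))^2\le C\Big\{\gamma_m^2\,\omega_m(f,h)^2+\frac{\|f\|}{nh}\Big\}.\tag{1.2}$$

*(b) Let $\Omega$ be nondecreasing on $(0,1]$, with $\Omega(t)/t^m$ nonincreasing and $\Omega(1)\ge1$. Consider the densities $f\le1$ that satisfy $\gamma_m\omega_m(f,t)\le\Omega(t)$ for $t\le1$. Suppose that $\Omega(h)^2=1/(nh)$ with $1/n\le h\le1/2$. Then the maximum mean square error of $\hat f_n(x)$ over this class is at most $C/(nh)$, and that of every estimate is at least $c/(nh)$.*

The proofs also apply to trigonometric approximation. For continuous $2\pi$-periodic $f$, let $E_{N-1}(f)$ be its uniform distance from the trigonometric polynomials of degree less than $N$. The Jackson–Stechkin constant $K_m(\alpha)$ is the least number such that
$$E_{N-1}(f)\le K_m(\alpha)\,\omega_m(f,\alpha\pi/N)\qquad\text{for all } f \text{ and } N .$$

**Theorem 3.** *For $m\ge1$ and $\alpha>0$ put $\rho=\{2\sin(\tfrac\pi2\min(\alpha,1))\}^{-m}$. Then*
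$$c(\gamma_m+\rho)\le K_m(\alpha)\le C(\gamma_m+\rho).$$
*In particular, $K_m(1)\asymp\gamma_m$.*

**Theorem 4.** *(a) For all sufficiently large $m$,*
$$\frac m{m+1}\,\gamma_m\le K_m(1)<1.1\,\gamma_m .$$
*The upper bound is achieved by a linear method.*

*(b) There is $c_1>0$ with the following property. If $m$ is even and sufficiently large, and $N\ge N(m)$, then no linear map $L$ into the trigonometric polynomials of degree less than $N$ satisfies $\|f-Lf\|\le(1+c_1)\gamma_m\omega_m(f,\pi/N)$ for all continuous $2\pi$-periodic $f$.*

The proofs treat a difference of high order as a narrow band-pass filter. Take $h=1$ and $\gamma_m\omega_m(f,1)\le1$. Above frequency $\pi$, each band of relative width $m^{-1/2}$ carries a part of $f$ of size $O(m^{-1/2})$. These parts are nearly orthogonal. Hence the integral of the high-frequency part of $f$ has bounded sums of squares over $\sqrt m$ consecutive cells. An interlacing argument transfers this bound to the low frequencies, for arbitrary knots.

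On a finite interval, inequalities of this kind go back to Whitney [11]. Their constants are governed by the end cells and do not tend to zero; see [5] and, for recent work, [12].

The closest earlier result is due to Kryakin [6]. For equal cells and $m=2k$, he showed that the best constant in (1.1) lies between $\gamma_m$ and $(1+\sum_{j\le k}1/j)\gamma_m$, and he asked for its true order. Theorem 1 removes both the logarithm and the equal spacing.

Kryakin's motivation was the order of $K_m(1)$. Foucart, Kryakin and Shadrin [3] had proved that $K_m(\alpha)\asymp\gamma_m$ for each fixed $\alpha>1$. At $\alpha=1$ they obtained the lower bound in Theorem 4(a) and the upper bound $C\gamma_m\sqrt m\log m$, and they conjectured that $K_m(1)=\gamma_m$. Their estimates were refined in [1] and [9]. To our knowledge, all earlier upper bounds at $\alpha=1$ exceed $\gamma_m$ by an unbounded factor. We take from [3] the device of averaging a central difference over its step, and from [6] the identity (2.10).

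## 2. THE DECOMPOSITION AND THE POLYNOMIAL ESTIMATE

For odd $m$ we have $\gamma_m=2\gamma_{m+1}$ and $\omega_{m+1}\le2\omega_m$. An upper bound in terms of $\gamma_m\omega_m$ therefore needs proof only for even $m$.

For lower bounds we write $\Delta^m_t=\Delta_t^{m-1}\Delta_t$. If $\operatorname{Var}f$ is the total variation of $f$, this gives
$$\omega_m(f,h)\le\frac{\operatorname{Var}f}{\gamma_{m-1}},\qquad \frac{\gamma_{m-1}}2=\begin{cases}\gamma_m,& m\text{ even},\\ \frac m{m+1}\gamma_m,& m\text{ odd}.\end{cases}\tag{2.1}$$

Unless stated otherwise, let $m=2k$, and scale so that $h=1$ and $\gamma_m\omega_m(f,1)\le1$. Put
$$D_tf(x)=\sum_j(-1)^ja_jf(x+jt),\qquad a_j=\gamma_m\binom m{k+j},$$
with $a_j=0$ for $|j|>k$. Then $\|D_tf\|\le1$ for $0<t\le1$. For $0\le j\le k$ we have $a_{j+1}/a_j=1-(2j+1)/(k+j+1)$. Hence $a_j$ decreases in $|j|$, and
$$a_0=1,\qquad a_j\le e^{-j^2/m},\qquad |a_{j+1}-a_j|\le Cm^{-1/2}.\tag{2.2}$$

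Suppose that $\Theta(\xi)=\int e^{i\xi y}d\lambda(y)$ for a finite complex measure $\lambda$. We call $\Theta$ a multiplier, write $\Theta f(x)=\int f(x+y)\,d\lambda(y)$, and let $\|\Theta\|_A$ be the total variation of $\lambda$. For Lipschitz $\Theta$ of compact support, the Carlson–Beurling inequality states that
$$\|\Theta\|_A\le C\|\Theta\|_2^{1/2}\|\Theta'\|_2^{1/2}.\tag{2.3}$$
The multiplier of $D_t$ is $V(t\xi)$, where $V(u)=\gamma_m(2\sin\frac u2)^m$.

Let
$$\varepsilon=m^{-1/2},\qquad \xi_\nu=\pi(1+\varepsilon)^\nu,\qquad I_\nu=[\xi_{\nu-1},\xi_{\nu+1}],\qquad b=\pi-\xi_{-1}\asymp\varepsilon .$$
Let $\eta_\nu$ be the piecewise linear hat function on $I_\nu$ with $\eta_\nu(\xi_\nu)=1$. Put $H(\xi)=\sum_{\nu\ge0}\eta_\nu(|\xi|)$. Thus $H=0$ for $|\xi|\le\pi-b$ and $H=1$ for $|\xi|\ge\pi$, so that $(1-H)f$ is a de la Vallée Poussin mean of $f$.

The following two lemmas are proved in the Appendix. The second is an inequality of Boas.

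**Lemma 1.** *For $\nu\ge0$ and $\Theta$ Lipschitz on $I_\nu$, put $d_\nu(\Theta)=\sup_{I_\nu}|\Theta|+\varepsilon\xi_\nu\sup_{I_\nu}|\Theta'|$. Then*
$$\|(\Theta\eta_\nu)f\|\le C\varepsilon\, d_\nu(\Theta).$$
*If $\Theta$ is even or odd and $\sum d_\nu(\Theta)<\infty$, then $H\Theta$ is a multiplier and $\|(H\Theta)f\|\le C\varepsilon\sum_\nu d_\nu(\Theta)$.*

**Lemma 2.** *If $g=(1-H)f$ and $0<t\le1$, then $\|D_tg\|\le\sin^m(\pi t/2)\,\|D_1g\|$.*

We shall also use the probability density
$$\kappa(x)=\frac2\pi\,\frac{x-\sin x}{x^3}\asymp\frac1{1+x^2}.$$
Its characteristic function is $(1-|\xi|)_+^2$, and its maximum is $\kappa(0)=1/(3\pi)$. Put $w(x)=\kappa(bx)/\kappa(0)$.

**Proposition.** *Write $f=g+e$, with $g=(1-H)f$ and $e=Hf$. Then $g$ is bounded and entire of exponential type at most $\pi-b$, and*
$$\int_0^1\|D_tg\|\,dt\le Cm^{-3/8},\tag{2.4}$$
$$\|e\|\le C.\tag{2.5}$$
*Moreover, $e$ has an indefinite integral $E$ such that*
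$$\sum_{j\in\mathbb Z}w(j)^2E(y+j)^2\le C\qquad\text{for every real } y.\tag{2.6}$$

**Proof.** The type of $g$ is determined by the support of $1-H$. By (2.3), $\|D_1g\|\le\|1-H\|_A\le Cm^{1/8}$. Since $\int_0^1\sin^m(\pi t/2)\,dt\le Cm^{-1/2}$, Lemma 2 gives (2.4).

To prove (2.5), let $q(v)=V(\pi+v)/2\pi$ on $[-\pi,\pi]$. This is an even probability density, and it concentrates at $0$ as $m\to\infty$. Let $s$ be the $2\pi$-periodic function with $s(u)=u$ on $(-\pi,\pi]$. Then
$$(s^2/2)''=1-2\pi\sum_{j\text{ odd}}\delta_{j\pi}.$$
Let $S$ be $q*(s^2/2)$ minus its value at $0$. We have
$$S''=1-V,\qquad S(0)=S'(0)=0,\qquad |S|\le\pi^2/2,\qquad |S'|\le\pi .$$

Take a smooth $\psi$ on $[0,1]$ that vanishes near $1$ and has integral $1$. Put
$$\Psi(\xi)=\int_0^1\psi(t)V(t\xi)\,dt,\qquad U_m=1-\Psi.$$
Two integrations by parts give
$$U_m(\xi)=\xi^{-2}\int_0^1\psi''(t)S(t\xi)\,dt,\qquad |U_m|+|U_m'|\le C_\psi\,\xi^{-2}\quad(|\xi|\ge1).\tag{2.7}$$
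Now
$$e=\Psi f-\Psi g+(HU_m)f.\tag{2.8}$$
The first term is bounded by $\int|\psi|$. By (2.4), the second is bounded by $C_\psi m^{-3/8}$. By Lemma 1, the third is bounded by
$$C_\psi\,\varepsilon\sum_\nu(\xi_\nu^{-2}+\varepsilon\xi_\nu^{-1})\le C_\psi.$$
Fixing one $\psi$ gives (2.5).

Finally, let $E=(H(\xi)/i\xi)f$. Comparison of multipliers shows that $E(x')-E(x)=\int_x^{x'}e$. By Lemma 1,
$$E=2\operatorname{Re}\sum_{\nu\ge0}F_\nu,\qquad F_\nu=(\eta_\nu(\xi)/i\xi)f,\qquad \|F_\nu\|\le C\varepsilon/\xi_\nu .$$
By translation we may take $y=0$ in (2.6).

For $l\ge0$, let $u_l$ be the sum of the functions $wF_\nu$ over $2^l\le\xi_\nu/\pi<2^{l+1}$. There are at most $C/\varepsilon$ terms. Their spectra lie in the intervals $I_\nu+[-b,b]$, which have bounded overlap. Also $\|w\|_2^2\le C/\varepsilon$. By Plancherel's theorem,
$$\|u_l\|_2^2\le C\varepsilon^{-1}\cdot\varepsilon^24^{-l}\cdot\varepsilon^{-1}=C4^{-l},\qquad \|u_l'\|_2\le C2^l\|u_l\|_2 .$$
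As in Gallagher's proof of the large sieve [4], we bound $|u_l(j)|^2$ by the integral of $|u_l|^2+2|u_lu_l'|$ over $[j,j+1]$. This gives $\sum_j|u_l(j)|^2\le C2^{-l}$. Minkowski's inequality, applied to the sum over $l$, yields (2.6). ∎

**Proof of Theorem 2.** (a) We may suppose that the nodes are $-k,\dots,k$ and that $|x|\le\frac12$. The Lagrange polynomials are
$$\ell_j(x)=(-1)^ja_j\frac{p(x)}{x-j},\qquad p(x)=x\prod_{l=1}^k\Big(1-\frac{x^2}{l^2}\Big).\tag{2.9}$$
On $[-\frac12,\frac12]$ we have $|p|+|p'|\le C$ and $|\ell_j'|\le Ca_j/(1+|j|)$.

Let $G'=g$. Since $\sum\ell_j=1$,
$$G(x)-\sum_j\ell_j(x)G(j)=p(x)\sum_j(-1)^ja_j\frac{G(x)-G(j)}{x-j}=p(x)\int_0^1(D_tg)((1-t)x)\,dt.\tag{2.10}$$
Differentiate, and use Bernstein's inequality $\|D_tg'\|\le\pi\|D_tg\|$. By (2.4), $|g(x)-\tilde g(x)|\le C$.

By (2.2), $a_j\le Cw(j)$. The Cauchy–Schwarz inequality and (2.6) now give
$$|\tilde e(x)|=\Big|\sum_j\ell_j'(x)E(j)\Big|\le C\sum_j\frac{w(j)|E(j)|}{1+|j|}\le C.$$
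Together with (2.5), this proves the bound on $f-\tilde f$.

The estimate $\hat f_n(x)$ has mean $\tilde f(x)$. For $h=1$ it is the sample average of the function $K(y)=\sum_{j\ge y}\ell_j'(x)$. By (2.9), for $y>0$ this function is a combination of two alternating sums with decreasing terms. For $y\le0$ the same holds, because $K(y)=-\sum_{j<y}\ell_j'(x)$. Hence $|K(y)|\le C/(1+|y|)$. After rescaling, the variance is at most $\|f\|\int K^2/(nh)$. This proves (1.2).

(b) The upper bound follows from (1.2). For the lower bound take $x=0$, and let $A=c_0\Omega(h)$ with $c_0$ a small absolute constant. Note that $A\le c_0$. Consider the densities
$$f_0=\kappa,\qquad f_1=(1-Ah)\kappa+\varphi,\qquad\text{where }\varphi(y)=A\kappa(y/h).$$

Bernstein's inequality gives $\omega_m(\kappa,t)\le t^m/(3\pi)\le\Omega(t)/(3\pi)$. For $t\le h$ it also gives $\omega_m(\varphi,t)\le A(t/h)^m\le c_0\Omega(t)$. For $t\ge h$, (2.1) gives $\gamma_m\omega_m(\varphi,t)\le Cc_0\Omega(t)$. So both densities belong to the class.

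Furthermore,
$$f_1(0)-f_0(0)\ge cA,\qquad \int\frac{(f_1-f_0)^2}{f_0}\le CA^2h\le\frac Cn .$$
The $\chi^2$ divergence between the two laws of the sample is therefore at most $e^C$. Le Cam's two-point bound [8, Chapter 2] shows that every estimate has mean square error at least $cA^2=cc_0^2/(nh)$ at $f_0$ or at $f_1$. ∎

## 3. THE INTERPOLATION THEOREM FOR ARBITRARY KNOTS

A function of exponential type $\pi$ is not controlled by the supremum of its values at unit spacing, as $\sin\pi x$ shows. We use instead the following inequality, proved in the Appendix.

**Lemma 3.** *Let $P$ be entire of exponential type at most $\pi$ and square integrable on the line, with $P(0)=0$. Let $y_j\in(j-1,j]$ for $j\ge1$, and $y_j\in[j,j+1)$ for $j\le-1$. If $|P(y_j)|\le|\sin\pi y_j|$ for all $j\ne0$, then $|P'(0)|\le\pi$.*

**Proof of Theorem 1.** Normalize as in Section 2. Let $F$ be the indefinite integral of $f$ that vanishes at all knots, and put $G=F-E$. By (2.6), $\|E\|\le C$. Hence $G$ is bounded, $G'=g$, and $|G|\le C$ at the knots.

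We next show that $|G'|\le C$ at every knot. By translation it is enough to treat a knot at $0$. Put
$$T=wG,\qquad u=-wE.$$
The function $T$ has exponential type at most $b+(\pi-b)=\pi$, is square integrable, and equals $u$ at every knot. By (2.5) and (2.6), $u$ has Lipschitz constant at most $C$, and $\sum u(j)^2\le C$.

The cardinal series
$$v(x)=\sum_ju(j)\frac{\sin\pi(x-j)}{\pi(x-j)}$$
has type at most $\pi$ and satisfies $\|v\|_2\le C$. Therefore $\|v'\|\le C$. Since $u-v$ vanishes at the integers,
$$|u(x)-v(x)|\le C\operatorname{dist}(x,\mathbb Z)\le C|\sin\pi x| .$$
Thus $P=T-v$ satisfies $|P(x)|\le C|\sin\pi x|$ at every knot, and in particular $P(0)=0$.

Every half-open interval of length $1$ contains a knot, so Lemma 3 gives $|P'(0)|\le C$. Since $w(0)=1$ and $w'(0)=0$, we obtain
$$|G'(0)|=|T'(0)|\le|P'(0)|+|v'(0)|\le C.$$

Now let $y$ maximize $|G|$ on a cell. If $y$ is a knot, then $|G(y)|\le C$. Otherwise $G'(y)=0$, and some knot $x$ satisfies $|x-y|\le\frac12$. Expand $G((x+y)/2)$ about $x$ and about $y$, and use Bernstein's inequality. This gives
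$$|G(y)|\le|G(x)|+\tfrac14|G'(x)|+\tfrac1{16}\|G''\|\le C+\frac{\pi^2}{16}\|G\|.$$
Since $\pi^2<16$, it follows that $\|G\|\le C$. Hence $\|f\|\le\pi\|G\|+\|e\|\le C$, which is (1.1).

For the lower bound, place inside one cell a very narrow triangular peak of height $1$ and a shallow triangular trough of the same area. The resulting function has zero cell integrals, norm $1$, and variation arbitrarily close to $2$. Now apply (2.1). ∎

## 4. THE JACKSON–STECHKIN CONSTANTS

**Proof of Theorem 3.** We begin with the lower bounds. The function $\cos Nx$ gives $K_m(\alpha)\ge\rho$.

The bound $K_m(\alpha)\ge\frac m{m+1}\gamma_m$ is due to [3]. To see it, take $N>m\alpha$ and a continuous periodic sawtooth that rises from $-1$ to $1$ on a very short interval. Its best approximation tends to $1$ as that interval shrinks. Each difference meets at most one rise, and for $m\ge2$ it annihilates linear functions, so (2.1) applies with variation $2+o(1)$. For $m=1$ use $\omega_1\le2$.

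For the upper bound we may assume that $\alpha\le1$. Scale so that the step is $1$ and $\omega_m(f,1)\le1$, and put $\sigma=\alpha\pi$. If a real even multiplier $M$ equals $1$ for $|\xi|\ge\sigma$, then $f-Mf$ is a trigonometric polynomial of degree less than $N$. Hence $E_{N-1}(f)\le\|Mf\|$.

Take $H$ from Section 2, formed with $m+1$ if $m$ is odd. By (2.5), $\|Hf\|\le C\gamma_m$. This settles the case $\alpha=1$.

Let $\alpha<1$. The function $\phi(\xi)=(2\sin\frac\xi2)^{-m}$ is convex and decreasing on $(0,\pi]$. Put
$$Y=\cot\frac\sigma2,\qquad \beta_0=\frac2{mY},\qquad\beta=\min(\beta_0,\sigma),$$
so that $\phi(\sigma)=\rho$ and $|\phi'(\sigma)|=\rho/\beta_0$. The substitution $y=\cot\frac\xi2$ and Chebyshev's inequality for increasing functions give
$$\int_\sigma^\pi\phi^2=\frac2{4^m}\int_0^Y(1+y^2)^{m-1}dy\le\frac4{4^mY}\int_0^Yy(1+y^2)^{m-1}dy\le\rho^2\beta_0 .$$
The same integral is also at most $\pi\rho^2$, and $\min(\beta_0,\pi)\le2\beta$.

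Let $\Theta_1$ be the continuous function on $[0,\pi]$ that is zero on $[0,\sigma-\beta]$, linear on $[\sigma-\beta,\sigma]$, and equal to $\phi$ on $[\sigma,\pi]$. Then
$$\int\Theta_1^2\le3\rho^2\beta,\qquad\int\Theta_1'^2\le\sup|\Theta_1'|\int|\Theta_1'|\le2\rho^2/\beta.$$
Let $\Theta=(1-H)\Theta_1$ on $[0,\pi]$, and $\Theta=0$ elsewhere. On $[\pi-b,\pi]$ we have $\Theta_1\le\phi\le C2^{-m}$. So (2.3) gives
$$\|\Theta\|_A\le C(\rho^2\beta)^{1/4}\big(\rho^2/\beta+4^{-m}\sqrt m\,\big)^{1/4}\le C(\rho+\gamma_m).$$

The multiplier
$$M(\xi)=H(\xi)+\{\Theta(\xi)+(-1)^m\Theta(-\xi)\}\,(2\sin\tfrac\xi2)^m$$
is real and even, and equals $1$ for $|\xi|\ge\sigma$. Up to a constant of modulus one, its last factor is the multiplier of a translate of $\Delta_1^m$. Therefore $\|Mf\|\le C\gamma_m+2\|\Theta\|_A\le C(\gamma_m+\rho)$. ∎

**Proof of Theorem 4(a).** The lower bound was proved above. For the upper bound, return to the normalization of Section 2. It suffices to show that $\limsup_m\sup_f\|e\|<1.1$.

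Let $\psi$ have bounded variation on $[0,1]$ and integral $1$, and extend it by zero to $t>1$. For almost every $\xi>0$ put
$$U(\xi)=1-\frac{2\pi}\xi\sum_{j=1,3,5,\dots}\psi\Big(\frac{j\pi}\xi\Big)=-\frac1\xi\int_{(0,\infty)}s(t\xi)\,d\psi(t).\tag{4.1}$$
We claim that
$$\limsup_{m\to\infty}\,\sup_f\|e\|\le\int_0^1|\psi|+\frac2\pi\int_\pi^\infty|U(\xi)|\,\frac{d\xi}\xi.\tag{4.2}$$

By (4.1), $|U|\le\pi\operatorname{Var}\psi/\xi$. Approximation with uniformly bounded variation and dominated convergence therefore reduce (4.2) to smooth $\psi$ that vanish near $1$. For such $\psi$, (2.7) shows that $U_m\to U$ uniformly on $[1,\infty)$, because $S\to s^2/2$ uniformly.

Fix $\delta>0$. Choose a smooth real $\Theta$ with compact support in $(\pi,\infty)$ such that $\int_\pi^\infty|U-\Theta|\,d\xi/\xi<\delta$. Let $\chi$ be the sum of the two symmetric triangles of height $1$ and half-width $\theta$ centered at $\pm\pi$. Its kernel is $2\cos\pi y$ times a Fejér density of width $1/\theta$. Hence $\|\chi\|_A\to4/\pi$ as $\theta\to0$. For small fixed $\theta$ put
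$$B_m(\xi)=\int_0^1\frac{\Theta(\pi/t)}{2t}\,\chi(t\xi)V(t\xi)\,dt .$$
Then
$$\|B_mf\|\le\Big(\frac2\pi+\delta\Big)\int|\Theta|\,\frac{d\xi}\xi.$$

For $\xi>0$ the substitution $t\xi=\pi+v$ gives
$$B_m(\xi)=\int\frac\pi{\pi+v}\,\Theta\Big(\frac{\pi\xi}{\pi+v}\Big)\chi(\pi+v)\,q(v)\,dv .$$
Thus $B_m\to\Theta$ uniformly on $(0,\infty)$, and the derivatives $B_m'$ are uniformly bounded. If $\theta$ is small enough, the supports of the $B_m$ on this half-line lie in one compact subset of $(\pi,\infty)$. In particular $HB_m=B_m$.

By Lemma 1, (2.7) and the convergence of Riemann sums,
$$\limsup_m\,\sup_f\|(H(U_m-B_m))f\|\le C\int_\pi^\infty|U-\Theta|\,\frac{d\xi}\xi\le C\delta .$$
Insert these bounds into (2.8) and let $\delta\to0$. This proves (4.2).

Now choose
$$\psi(t)=a\quad(0\le t\le\tfrac13),\qquad \psi(t)=\frac1{2t}\quad(\tfrac13<t\le1),\qquad a=3-\tfrac32\log3=1.35208\ldots$$
This function is positive and has integral $1$. Write $\xi=\pi\tau$. For $1<\tau<3$ we have $U=0$.

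On the $\tau$-intervals $(3,5)$, $(5,7)$ and $(7,9)$ we have $U=A-2a/\tau$, with $A=\frac23$, $\frac7{15}$ and $\frac{34}{105}$ respectively. On each such interval $(\tau_1,\tau_2)$ the function $U$ changes sign once, and
$$\int_{\tau_1}^{\tau_2}|U|\,\frac{d\tau}\tau=2a\Big(\frac1{\tau_1}+\frac1{\tau_2}\Big)-2A+A\log\frac{\tau_1\tau_2A^2}{4a^2}.$$
The three values are less than $0.048$, $0.014$ and $0.007$.

For $\tau>9$ we use the last form of (4.1). The two jumps of $\psi$ have total size $2-a<0.648$. On $(\frac13,1)$ the function $|\psi'|$ decreases from $\frac92$, and $s$ has the primitive $s^2/2\in[0,\pi^2/2]$. The second mean value theorem therefore gives
$$|U|\le\frac{0.648}\tau+\frac9{4\tau^2},\qquad\int_9^\infty|U|\,\frac{d\tau}\tau<0.086 .$$
The right side of (4.2) is thus less than $1+\frac2\pi(0.155)<1.099$. ∎

The weight that makes $U$ vanish on all of $(\pi,\infty)$ is found by Möbius inversion. It is
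$$\psi_*(t)=\frac{\mathcal M(1/t)}{2t},\qquad \mathcal M(\tau)=\sum_{j\le\tau,\ j\text{ odd}}\frac{\mu(j)}j,$$
where $\mu$ is the Möbius function. Part (b) holds because this weight is not everywhere nonnegative.

**Proof of Theorem 4(b).** For $\operatorname{Re}z>1$,
$$\int_1^\infty\mathcal M(\tau)\tau^{-z}d\tau=\frac1{(z-1)(1-2^{-z})\zeta(z)} .$$
The right side is regular at every real $z>0$. Landau's theorem [7, Section 15.1] states that a Mellin integral of a nonnegative function is singular at its abscissa of convergence. If $\mathcal M\ge0$, the integral would therefore converge for $\operatorname{Re}z>0$, and $\zeta$ would have no zeros there. This is false. So $\psi_*<0$ on some interval $(\frac1{l+2},\frac1l)$ with $l$ odd.

Fix a nonzero smooth $u\ge0$ with compact support in this interval. Define
$$u^*(t)=\sum_{j\text{ odd}}\frac{\mu(j)}j\,u\Big(\frac tj\Big)\quad(0<t\le1),\qquad \varphi(x)=\int_0^1u^*(t)\cos\frac{\pi x}t\,\frac{dt}{2t},$$
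where $j$ runs over positive odd integers. The function $u^*$ is smooth, with compact support in $(0,1)$. Hence $\varphi$ is a Schwartz function whose spectrum is a compact subset of $\{|\xi|>\pi\}$. Also $\varphi(0)=\int u\psi_*<0$. Poisson summation and Möbius inversion give
$$\sum_{r\in\mathbb Z}(-1)^r\varphi(rt)=\sum_{j\text{ odd}}\frac1j\,u^*\Big(\frac tj\Big)=u(t),\qquad0<t\le1.\tag{4.3}$$

Choose $t_1>0$ so that $t_1|\xi|\le\pi/2$ on the spectrum of $\varphi$. Choose $\lambda>0$ so that $\lambda\sum_r|\varphi(x+rt)|\le1$ for all $x$ and all $t\in[t_1,1]$. Let $\Lambda(x)=(1-|x|/\delta)_+$ with $2\delta<t_1$, and put $f=\Lambda-\lambda\varphi$. We bound $D_tf(x)$ in three cases.

- If $t<t_1$, then $\|D_t\Lambda\|\le1$ by (2.1). Also $D_t\varphi\to0$ uniformly as $m\to\infty$, since $V\to0$ uniformly on $[-\pi/2,\pi/2]$.
- If $t_1\le t\le1$ and no node $x+jt$ lies in $(-\delta,\delta)$, then $|D_tf(x)|\le1$ by the choice of $\lambda$.
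- Otherwise exactly one node $x+jt$ lies in $(-\delta,\delta)$. By (2.2) and (4.3),
$$D_tf(x)=(-1)^ja_j\{\Lambda(x+jt)-\lambda u(t)\}+O(m^{-1/2}+\delta).$$
Both terms in the braces lie in $[0,1]$.

Thus $\gamma_m\omega_m(f,1)\le1+o(1)$ as $m\to\infty$ and $\delta\to0$, while $f(0)=1+\lambda|\varphi(0)|$.

Periodize $f$ with period $2N$, so that step $1$ corresponds to $\pi/N$. For fixed $m$, this changes both quantities by $o(1)$ as $N\to\infty$, uniformly in $\delta$.

A linear map $L$ satisfying the stated inequality is bounded. After averaging over translations, we may assume that it is convolution with a trigonometric polynomial of degree less than $N$. It then annihilates the periodization of $\varphi$, and its value on the periodization of $\Lambda$ tends to zero with $\delta$. Hence $(f-Lf)(0)=1+\lambda|\varphi(0)|+o(1)$. This contradicts the inequality when $c_1=\lambda|\varphi(0)|/2$. ∎

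## APPENDIX

**Proof of Lemma 1.** Let $t=\pi/\xi_\nu\le1$. For $\xi\in I_\nu$ we have $|t\xi-\pi|\le\pi\varepsilon$. Also $V(\pi+v)=2^m\gamma_m\cos^m(v/2)$. Since $\varepsilon=m^{-1/2}\le2^{-1/2}$, it follows that
$$V(t\xi)\ge c/\varepsilon,\qquad |V'(t\xi)|/V(t\xi)\le C/\varepsilon\qquad(\xi\in I_\nu).$$

The function $M_\nu(\xi)=\Theta(\xi)\eta_\nu(\xi)/V(t\xi)$ is supported on an interval of length at most $2\varepsilon\xi_\nu$. It satisfies
$$|M_\nu|\le C\varepsilon\, d_\nu(\Theta),\qquad|M_\nu'|\le Cd_\nu(\Theta)/\xi_\nu.$$
By (2.3), $\|M_\nu\|_A\le C\varepsilon\, d_\nu(\Theta)$. The first assertion follows, because $(\Theta\eta_\nu)f=M_\nu D_tf$.

In the same way $\|\Theta\eta_\nu\|_A\le Cd_\nu(\Theta)$, so $\sum\Theta\eta_\nu$ converges in the multiplier norm when $\sum d_\nu(\Theta)<\infty$. Summing over $\nu$, and treating the negative frequencies by reflection, gives the second assertion. ∎

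**Proof of Lemma 2.** On $[-\pi,\pi]$,
$$\frac{\sin(t\xi/2)}{\sin(\xi/2)}=t\prod_{j\ge1}\Big(1+(1-t^2)\frac{\xi^2}{4\pi^2j^2-\xi^2}\Big)$$
is a power series in $\xi^2$ with nonnegative coefficients. Its $m$th power $r(\xi)$ is therefore positive, even and convex.

The Fourier coefficients $r_j$ of the $2\pi$-periodic extension of $r$ satisfy $r_0>0$ and, for $j\ne0$,
$$(-1)^jr_j=\frac1{2\pi j^2}\int_{-\pi}^\pi r''(\xi)\{1-(-1)^j\cos j\xi\}\,d\xi\ge0 .$$
So this extension has multiplier norm $\sum|r_j|=r(\pi)=\sin^m(\pi t/2)$. Since $1-H$ is supported in $[-\pi,\pi]$, we have $D_tg=rD_1g$. ∎

**Proof of Lemma 3.** Let $J$ be the set of $j\ne0$ with $y_j\ne j$. Then $P(j)=0$ for every integer $j\notin J$. By the sampling theorem [2],
$$P(z)=R(z)\sin\pi z,\qquad R(z)=\sum_{j\in J}\frac{c_j}{z-j},\qquad\sum|c_j|^2<\infty .$$
For $j\in J$ the point $y_j$ is not an integer, so $|R(y_j)|\le1$.

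Let $J_l=J\cap[-l,l]$, let $R_l$ be the partial sum of $R$ over $J_l$, and put
$$Q(z)=z\prod_{j\in J_l}\frac{1-z/j}{1-z/y_j}.$$
The zeros and poles of $Q$ are simple and strictly interlace, and the outermost of them are zeros. Also $Q(z)/z\to\beta=\prod_{j\in J_l}(y_j/j)>0$ at infinity. Hence
$$Q(z)=\beta z+\beta'+\sum_{j\in J_l}\frac{p_j}{y_j-z},\qquad p_j>0 .$$
The identity $Q'(0)=1$ gives $\sum p_j/y_j^2\le1$.

The rational function $R_l(z)Q(z)/z^2$ is $O(z^{-2})$ at infinity. Its only possible poles are simple ones at $0$ and at the $y_j$. Its residues sum to zero, so
$$R_l(0)=\sum_{j\in J_l}\frac{p_j}{y_j^2}\,R_l(y_j).$$

For $j\in J_l$ we have $|y_j|\le l$. The Cauchy–Schwarz inequality therefore gives
$$|R(y_j)-R_l(y_j)|\le C\Big(\sum_{|r|>l}|c_r|^2\Big)^{1/2}.$$
The right side does not depend on $j$ and tends to zero as $l\to\infty$. Hence $|R(0)|\le1$, and $|P'(0)|=\pi|R(0)|\le\pi$. ∎
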